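# Perfect Secrecy in Directed Communication Networks: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Honest-but-curious parties with finitely many possible inputs are joined by one-way private channels. A policy lists pairs of inputs that given coalitions must be unable to tell apart. We ask whether some finite randomized protocol obeys the policy exactly and computes given functions with small error, and we determine for which networks this question is decidable. Suppose that whenever the parties of an undirected cycle have a common descendant, they have one on the cycle itself. Then six axioms yield everything that a policy implies about the ignorance of a single party, and the question is decidable in polynomial time for each fixed network. For every other network it is undecidable, and no effective axiomatization exists.

## 1. INTRODUCTION

We study what the parties of a network can be told while other facts are kept from them. In the network of Figure 1, parties $a$ and $b$ hold one bit each. Each writes its bit as a sum of two random bits and sends one summand to $p$ and the other to $q$. Parties $p$ and $q$ add what they receive and pass the sums to $v$, who thereby finds the parity of the two inputs.

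```
a ------> p
   \   /    \
    \ /      \
     X        v
    / \      /
   /   \    /
b ------> q
```

**Figure 1: A five-party network. All six channels point to the right.**

Even together, $p$ and $v$ observe the same distribution of messages on inputs $00$ and $11$. We write this as $00\sim_{p,v}11$. This is a fact about one protocol. Other statements hold for all protocols over this network, for instance

$$00\sim_{p,q}11\;\to\;00\sim_v10. \tag{1}$$

Laws like (1) say that keeping one secret forces us to keep another. Thus they determine what can be computed under a secrecy policy.

The main result of this paper is a classification of all finite directed networks according to whether these laws can be found. Call a network *tame* if every undirected cycle whose parties have a common descendant has one on the cycle itself.

- On a tame network, six axioms derive all consequences of a policy for single parties. Whether given functions can be computed under the policy is decidable, in polynomial time for a fixed network (Theorems 1 and 2).
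- On every other network this problem is undecidable, and the consequences are not recursively enumerable (Theorem 3).

Throughout, input sets and protocols are finite, the parties follow the protocol, and the policy is part of the instance. Secrecy is exact, while outputs may fail with small probability.

Networks of two-way channels are tame. So are all oriented trees, and all networks with a directed path through every party. The network of Figure 1 is not tame, because of the cycle $a,p,b,q$. It becomes tame if a channel from $p$ to $q$ is added.

Kane and Naumov [14] described protocols by local conditions and axiomatized the knowledge of eavesdroppers on a chain. They observed that directing the channels of a chain changes nothing, and asked about joint knowledge in non-linear networks. Naumov and Tao [20] treated single channels of arbitrary undirected graphs. We take up direction and coalitions together, for inputs that the protocol cannot choose. Our language has no nested modalities, so we do not answer the modal question of [14]. However, our Gateway and Rectangle axioms correspond to its Gateway and Disjunction axioms, and its local conditions are our main tool.

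Over a complete two-way network, every function can be computed privately against a minority [6, 8]. Without an honest majority, characterizations are known for two parties [3, 17] and for Boolean functions [10]. The general case was posed as an open problem [1, 9], as was the case of incomplete two-way networks [4, 7]. For exact secrecy and small failure probability, both questions are special cases of Theorem 2. Restricted interaction has been studied mostly with trusted correlated randomness [5, 12], which we do not assume. Classifications of architectures by decidability are known in reactive synthesis [11]. Word problems for groups were used to prove undecidability in information theory in [16, 18].

## 2. SYNTAX AND SEMANTICS

A *network* is a finite directed graph $(V,E)$ without loops. Its vertices are *parties*, its edges are *channels*, and subsets of $V$ are *coalitions*. By $An(S)$ we denote the set of parties with a directed path, possibly of length zero, to a member of $S$. A set $W$ is *ancestral* if $An(W)=W$.

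Two parties joined by a channel in either direction are *neighbors* and form a *link*. The words *connected*, *component*, and *cycle* refer to the simple undirected graph of links. Connected sets are nonempty. Ancestors and strongly connected components always refer to the whole directed network.

DEFINITION 1. *A top of a set $U\subseteq V$ is a party $t\in U$ such that $U\subseteq An(t)$. A network is tame if, for each party $v$, every cycle in $An(v)$ has a top.*

Each party $i$ has a finite nonempty set $X_i$ of inputs. Elements of $X=\prod_iX_i$ are *profiles*. By $y_Hx$ we denote the profile that equals $y$ on $H$ and $x$ elsewhere.

DEFINITION 2. *An atom is an expression $x\sim_Sy$, where $S\subseteq V$ and the profiles $x,y$ agree on $S$. A policy is a set of atoms.*

DEFINITION 3. *A protocol gives each party private coins, drawn independently from finite probability spaces, and specifies a finite sequence of steps. In each step a message is sent over a specified channel. The message is a function of the sender's input, coins, and previously received messages.*

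A *run* consists of a profile and an outcome of the coins that has positive probability. The *view* of a party consists of its input, coins, and received messages. It determines the messages that the party sends. The view of a coalition is the tuple of its members' views.

DEFINITION 4. *Atom $x\sim_Sy$ is true in a protocol if the view of $S$ has the same distribution on $x$ as on $y$. A protocol obeys a policy if all atoms of the policy are true in it.*

DEFINITION 5. *An instance of the feasibility problem consists of input sets, a policy $P$, and the table of a function $f_i$ on $X$ for each party $i$. It is feasible if there is a protocol obeying $P$ in which, on every profile $x$, each party $i$ computes $f_i(x)$ from its view with probability at least $2/3$.*

The usual notion of privacy against a family of coalitions is a special case. There $P$ consists of the atoms $x\sim_Sy$ such that $S$ is in the family and $f_i(x)=f_i(y)$ for all $i\in S$.

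We will use the following *splicing* property, which holds by induction on the steps. Let $W$ be ancestral, let $H\subseteq W$, and let two runs agree on all channels between $H$ and $W\setminus H$. Take the inputs and coins of $H$ from the first run and all others from the second. Then each member of $W$ keeps its view from the run it was taken from.

## 3. AXIOMS

1. Equivalence: $x\sim_Sx$, $\;x\sim_Sy\to y\sim_Sx$, and $x\sim_Sy\wedge y\sim_Sz\to x\sim_Sz$.
2. Monotonicity: $x\sim_Sy\to x\sim_Ty$, where $T\subseteq S$.
3. Causality: $x\sim_Sy$, where $x$ and $y$ agree on $An(S)$.
4. Gateway: $x\sim_Sy\to x\sim_{W\setminus H}y_Hx$, where $S$ and $H$ are disjoint subsets of an ancestral set $W$, and $S$ contains all neighbors of $H$ in $W\setminus H$.
5. Rectangle: $x\sim_Sy\wedge x\sim_Hz\to z\sim_Sy_Hz$, where $S$ and $H$ are disjoint and $S\cup H$ is ancestral.

A set of atoms is *closed* if it is closed under these five axioms, read as rules. By $cl(P)$ we denote the least closed set containing $P$. By $Q^{-v}$ we denote the set of atoms of $Q$ whose coalitions do not contain $v$.

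The last axiom says that a collection of secrets is kept if no party can be the first to learn one of them.

6. Induction: $\bigwedge P\to\bigwedge Q$, provided that there is a strongly connected component $C$ such that
   - (i) each atom $x\sim_Sy$ of $Q$ has $S\subseteq An(C)$ and $(x\sim_{S\setminus C}y)\in cl(P)$, and
   - (ii) $Q\subseteq cl(P\cup Q^{-v})$ for each $v\in C$.

We write $P\vdash\varphi$ if atom $\varphi$ belongs to the least set that contains $P$ and is closed under all six axioms.

## 4. EXAMPLES

PROPOSITION 1. *In the network of Figure 1, $\{00\sim_{p,q}11\}\vdash00\sim_v10$.*

PROOF. The Gateway axiom with $W=V$ and $H=\{a\}$ gives $00\sim_{V\setminus\{a\}}10$. Now apply Monotonicity. □

The next example recasts an argument from [3, 17]. Parties $a$ and $b$ have channels in both directions. Their inputs are a row and a column, respectively, of the matrix

$$\begin{pmatrix}1&1&2\\4&5&2\\4&3&3\end{pmatrix}.$$

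Let $Q$ be the set of all atoms with coalition $\{a\}$ or $\{b\}$. Let $P$ consist of the atoms of $Q$ whose two profiles select equal entries.

PROPOSITION 2. *$P\vdash\varphi$ for each $\varphi\in Q$.*

PROOF. Use the Induction axiom with $C=\{a,b\}$. Condition (i) holds by Causality. Policy $P$ contains $(1,1)\sim_a(1,2)$ and $(3,2)\sim_a(3,3)$. Together with $Q^{-a}$, the Rectangle axiom transfers these atoms to every row. Hence $Q\subseteq cl(P\cup Q^{-a})$ by Equivalence. The case of $b$ is similar. □

## 5. SOUNDNESS

The first three axioms are sound by Definition 4. For the next two we use a form of the standard rectangle argument [10].

LEMMA 1 (CUT). *Let an ancestral set be partitioned into $H$ and $T$. If the sequence of messages between $H$ and $T$ has the same distribution on $x$ and on $y$, then $x\sim_Ty_Hx$ is true.*

PROOF. Let $t$ be a prefix of such a sequence. Let $\alpha(x,t)$ be the probability, over the coins of $H$, that $H$ sends the outgoing messages of $t$ when fed the incoming ones. It depends only on the inputs of $H$. Define $\beta(x,t)$ likewise for $T$. Then $t$ has probability $\alpha(x,t)\beta(x,t)$ on $x$.

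If this probability is positive, then $\alpha(x,t)=\alpha(y,t)$ and $\beta(x,t)=\beta(y,t)$. This follows by induction on the length of $t$. Indeed, a new message changes only the factor of the side that sends it, and the two products are equal.

The view of $T$ is determined by its inputs, its coins, and the full sequence $t$. Coins of $T$ consistent with $t$ occur together with $t$ with probability $\alpha(x,t)$ times their own probability. Hence every such pair that is possible on $x$ has the same probability on $y_Hx$. These probabilities add up to one, so the distributions coincide. □

LEMMA 2 (GATEWAY AND RECTANGLE). *The Gateway and Rectangle axioms are sound.*

PROOF. In the Gateway axiom, $S$ sees all messages between $H$ and $W\setminus H$, so Lemma 1 applies. In the Rectangle axiom, both $S$ and $H$ see all messages between them. Thus these messages have the same distribution on $x$, $y$, and $z$. Apply Lemma 1 to $z$ and $y$. □

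LEMMA 3 (INDUCTION). *The Induction axiom is sound.*

PROOF. Consider a protocol obeying $P$. Put first the steps with receivers in $An(C)\setminus C$, then those with receivers in $C$, and then the rest, keeping the order within each group. This is possible because $An(C)\setminus C$ and $An(C)$ are ancestral. Every initial segment of the protocol obeys $P$, and its set of true atoms is closed.

After the first group, the members of $C$ have only their inputs and independent coins. So $Q$ is true by (i). A step with receiver $v\in C$ changes no view except that of $v$. Hence $Q^{-v}$ stays true, and so does $Q$ by (ii). The third group changes no view in $An(C)$. □

## 6. COMPLETENESS

We first construct local conditions whose solutions give the parties suitably correlated values. The parties will guess such values at random and report failures to their descendants. The difficulty is that a party must use its values without knowing whether the guess fails elsewhere. Lemma 6 overcomes this on tame networks. Lemma 7 then delivers information to one party, and Theorem 1 follows by repeated deliveries.

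### 6.1 Covers

Let $U\subseteq V$, let $Y=\prod_{i\in U}Y_i$ be finite, and let $Z\subseteq Y$. An *extension* of an $H$-tuple $p$, where $H\subseteq U$, is a $(U\setminus H)$-tuple $r$ such that $pr\in Z$. A tuple is *genuine* if it has an extension. Two $H$-tuples are *twins* if they have the same extensions.

A permutation of $H$-tuples acts on $Y$, leaving the other coordinates alone. We say that it has *support* $H$. Permutations act on the right.

Suppose we are given a point $y^0\in Y$ and permutations $\tau_1,\dots,\tau_m$ with designated connected supports. For each $k$, define a function $g_k$ on the subsets $I$ of $\{1,\dots,m\}$ by setting $g_k(I)=\tau_k$ if $k\in I$, and $g_k(I)=1$ otherwise. These functions generate a finite group $G$ under pointwise multiplication. It acts on $Y$, with $g_k$ acting as $\tau_k$. We give $g_k$ the support of $\tau_k$. This is the usual way to obtain a group whose relations survive the deletion of generators; see [2].

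Let $G[I]$ be the subgroup generated by the $g_k$ with $k\in I$. Let $I_i$ be the set of indices whose supports omit party $i$. For $\gamma\in G$, write $\gamma_i$ for the coset $\gamma G[I_i]$, and put $\gamma_H=(\gamma_i)_{i\in H}$. The *cover* is the relation $\tilde Z=\{\gamma_U\mid\gamma\in G\}$. The coset $\gamma_i$ determines the $i$-th coordinate of $y^0\gamma$. We say that it *lies over* this coordinate, and we use the same words for tuples.

LEMMA 4 (COVER).

1. *Generators with disjoint supports commute, and $G[I]\cap G[I']=G[I\cap I']$.*
2. *$\gamma_H=\delta_H$ if and only if $\gamma^{-1}\delta$ is a product of generators whose supports are disjoint from $H$. In particular, $\gamma_U$ determines $\gamma$.*
3. *If the support of $g_k$ is contained in $H$, then $\gamma_H\mapsto(\gamma g_k)_H$ is a well-defined permutation of the genuine $H$-tuples of $\tilde Z$. It sends each of them to a twin.*

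PROOF. Commutation holds pointwise. The formula $(\pi_I\gamma)(J)=\gamma(I\cap J)$ defines an endomorphism that fixes $g_k$ for $k\in I$ and sends the other generators to $1$. Its fixed points form $G[I]$, and $\pi_I\pi_{I'}=\pi_{I\cap I'}$. This proves the first claim, and the second follows.

If $\gamma_H=\delta_H$, then $\gamma^{-1}\delta$ commutes with $g_k$, so $(\gamma g_k)_H=(\delta g_k)_H$. Also, $\delta g_k$ and $\delta$ have the same cosets outside $H$. Thus every extension of $\gamma_H$ is an extension of $(\gamma g_k)_H$. The same argument applies to $g_k^{-1}$. □

### 6.2 Local Conditions

LEMMA 5. *If $U$ is connected and has no cut vertex, and every cycle in $U$ has a top, then $U$ has a top.*

PROOF. This is clear for $|U|\le2$. Otherwise any two members of $U$ lie on a cycle in $U$, so they have a common descendant in $U$. By finiteness, all members have one. □

Fix a finite vector space $A$ over $\mathbb F_2$. Let $\Lambda$ be the quotient of the group algebra $\mathbb Q[A]$ by the one-dimensional ideal spanned by $\sum_{a\in A}[a]$. Thus uniform noise counts as zero in $\Lambda$.

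DEFINITION 6. *A scheme on $U$ has a finite nonempty set of values for each link in $U$, and one of private values for each party in $U$. From its private value and the values of its links, party $i$ determines whether its local condition holds, an output in $Y_i$, and a pad $\kappa_i\in A$. A solution is an assignment of values that satisfies all local conditions.*

Let $H\subseteq U$ be connected. A *boundary* of $H$ assigns values to the links between $H$ and $U\setminus H$. It is *admissible* if it extends to an assignment satisfying the conditions of all parties in $(An(H)\cap U)\setminus H$. A *completion* of a boundary assigns values to the links inside $H$, and private values to the members of $H$, so that their conditions hold. For a given boundary and an $H$-tuple $p$, put

$$N_H(p)=\sum_{\text{completions with output }p}\Big[\sum_{i\in H}\kappa_i\Big]\;\in\Lambda .$$

LEMMA 6 (SAMPLING). *Suppose that every cycle in $U$ has a top, and let $z^0\in Z\subseteq\prod_{i\in U}Y_i$. There is a scheme on $U$ with the following properties.*

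- *(S1) Some solution has output $z^0$. In every solution the output belongs to $Z$ and the pads add up to zero.*
- *(S2) For every connected $H\subseteq U$ and every admissible boundary, $N_H$ vanishes on non-genuine tuples and takes equal values on twins.*

PROOF. Induction on $|U|$. A single party outputs a private value ranging over $Z$, with pad zero. Now let $|U|\ge2$.

*Case 1: $U$ is disconnected or has a cut vertex.* Then $U$ is the union of two proper subsets $U_1,U_2$ that share at most one party, and each link lies in one of them. Take the cover $\tilde Z$ given by $z^0$ and the transpositions of twin $H$-tuples of $Z$, for all connected $H$. These transpositions preserve $Z$, so $\tilde Z$ lies over a subset of $Z$. Let $Z_1,Z_2$ be the projections of $\tilde Z$ to $U_1,U_2$.

A tuple whose projections belong to $Z_1$ and $Z_2$ belongs to $\tilde Z$. Indeed, let the projections be $\gamma_{U_1}$ and $\delta_{U_2}$. By Lemma 4, $\gamma^{-1}\delta$ is a product of generators whose supports avoid $U_1\cap U_2$. Supports are connected, so $\gamma^{-1}\delta=h_2h_1$, where $h_1$ uses only supports in $U_1\setminus U_2$ and $h_2$ only supports in $U_2\setminus U_1$. The element $\gamma h_2=\delta h_1^{-1}$ has both projections.

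Take schemes for $Z_1$ and $Z_2$, with base points given by $\gamma=1$, and use them side by side. The shared party, if any, also requires its two outputs to be equal, and adds its two pads. This scheme satisfies (S1) for $\tilde Z$.

To check (S2) for $\tilde Z$, first let $H\subseteq U_1\setminus U_2$. Then $N_H$ is that of the first scheme, and extensions in $Z_1$ are the projections of extensions in $\tilde Z$. So (S2) is inherited. The same holds for $H\subseteq U_2\setminus U_1$.

Otherwise $H$ contains the shared party. Both sets $H\cap U_k$ are then connected and have admissible boundaries. The value $N_H(p)$ is the product of the values of the two schemes on the two restrictions of $p$. The set of extensions of $p$ is likewise a product. Hence a non-genuine tuple has a non-genuine restriction, and genuine twins restrict to twins. This gives (S2).

Finally, replace each output by the coordinate it lies over. No genuine tuple lies over a non-genuine one. If $p,q$ are twins, then by Lemma 4 their generator pairs the genuine tuples over $p$ with twins over $q$. Hence (S1) and (S2) hold for $Z$.

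*Case 2: $U$ is connected and has no cut vertex.* By Lemma 5, $U$ has a top $t$. Put $U'=U\setminus\{t\}$. On $\prod_{i\in U'}(Y_i\times A)$ take the base point $(z_i^0,0)_{i\in U'}$ and the following permutations, where twins and genuineness refer to $Z$.

- (a) For connected $H\subseteq U'$ and twin $H$-tuples $p,q$: exchange $p$ and $q$. The support is $H$.
- (b) For connected $H\subseteq U'$, a non-genuine $H$-tuple $p$, and $a\in A$: if the $H$-tuple is $p$, add $a$ to the $A$-coordinate of a fixed member of $H$. The support is $H$.
- (c) For connected $H\subseteq U$ containing $t$, an unordered pair of twin $H$-tuples $p,q$, and a component $K$ of $H\setminus\{t\}$: exchange the restrictions of $p$ and $q$ to $K$. The support is $K$.

Let $G$ and $\tilde Z$ be the resulting group and cover. Let $I^*$ be the set of indices of types (a) and (b). Each pair $(\gamma,u)\in G\times Y_t$ describes a point of $\prod_{i\in U}Y_i$ together with $A$-coordinates.

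For $H,p,q$ as in (c), let $g$ be the product of the corresponding generators over all $K$. They commute and square to $1$, so $g^2=1$. The *exchange* for $H,p,q$ sends a pair $(\gamma,p_t)$ describing $p$ on $H$ to $(\gamma g,q_t)$, which describes $q$ on $H$, and conversely.

Let $L$ be the least set of pairs that contains $(1,z^0_t)$ and is closed under exchanges and under right multiplication by $G[I^*]$. Every pair in $L$ describes a point of $Z$ with zero $A$-coordinates. This is because exchanging twins preserves $Z$, and permutations of type (b) do nothing on points of $Z$.

Take a scheme for $\tilde Z$ on $U'$, with base point given by $\gamma=1$, and denote its sums by $\tilde N$. Modify it as follows.

- A party $i\in U'$ whose old output $\gamma_i$ lies over $(y_i,a_i)$ now outputs $y_i$ and adds $a_i$ to its pad.
- If $i$ is a neighbor of $t$, it also requires their link to carry the coset $\gamma G[I_i\cup I^*]$, which is determined by $\gamma_i$.
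- Party $t$ outputs a private value $u\in Y_t$, with pad zero. It requires its links to carry these cosets for some $\gamma$ with $(\gamma,u)\in L$.

Every support of type (c) contains a neighbor of $t$. So by Lemma 4 the links of $t$ determine $\gamma G[I^*]$. Therefore, if the conditions on $U'$ hold and the old output is $\gamma_{U'}$, the condition of $t$ holds exactly when $(\gamma,u)\in L$. This gives (S1).

For (S2), first let $t\notin H$. Then

$$N_H(p)=\sum\tilde N_H(\gamma_H)\Big[\sum_{i\in H}a_i\Big],$$

where the sum ranges over the genuine tuples $\gamma_H$ that lie over $p$ and fit the given values of the links to $t$. Generators of types (a) and (b) with support $H$ preserve these values. They preserve $\tilde N_H$ by Lemma 4. Type (a) thus shows that $N_H$ agrees on twins. If $p$ is not genuine, type (b) shows that $N_H(p)=[a]N_H(p)$ for every $a\in A$. Summing over $a$ gives $N_H(p)=0$.

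Now let $t\in H$. Since $t$ is a top, an admissible boundary extends to an assignment satisfying *all* conditions outside $H$. Fix such an assignment. Each completion turns it into a solution, so $N_H$ vanishes on non-genuine tuples. We may assume that some completion exists. Then each component $K$ of $H\setminus\{t\}$ has an admissible boundary in the old scheme, and

$$N_H(p)=\sum_{(\gamma,u)}\ \prod_K\tilde N_K(\gamma_K).$$

Here the sum ranges over the pairs in $L$ that describe $p$ on $H$ and have the fixed old outputs outside $H$. For a twin $q$, the exchange maps these pairs bijectively to those for $q$. It replaces each $\gamma_K$ by a twin, so it preserves each term. Hence $N_H(p)=N_H(q)$. □

### 6.3 Delivery

DEFINITION 7. *In a flagged protocol, each party has a flag, which is up or down depending on its view. A run is good if all flags are up, and every profile must have a good run. Atom $x\sim_Sy$ is*

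- *safe if the view of $S$ and the flags of all parties have the same joint distribution on $x$ and on $y$;*
- *ambiguous if the view of $S$ in some good run on $x$ also occurs in some run on $y$.*

Safe atoms are true, and they are closed under Equivalence and Monotonicity. We run flagged protocols in parallel by using independent coins and raising a party's flag when all of its flags are up. An atom safe in each of them is then safe in the composition. An atom ambiguous in the composition is ambiguous in each of them.

In this subsection the network is tame, $W=An(v)$, and protocols and profiles are restricted to $W$. A *move* is a triple $(H,x,y)$, where $H\subseteq W\setminus\{v\}$ is connected and $x,y$ agree outside $H$.

LEMMA 7 (DELIVERY). *Let $\Pi$ be a flagged protocol. Let $\mathcal M$ be a set of moves, closed under interchanging the two profiles, such that for each $(H,x,y)\in\mathcal M$:*

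- *(D1) $x\sim_{W\setminus H}y$ is safe in $\Pi$;*
- *(D2) if $z\sim_Hx$ is ambiguous in $\Pi$, then $(H,z,y_Hz)\in\mathcal M$.*

*Then there is a flagged protocol $\Pi'$ with the following properties.*

1. *For each $(H,x,y)\in\mathcal M$, atom $x\sim_{W\setminus H}y$ is safe in $\Pi'$.*
2. *If $H$ is connected and contains $v$, every atom $x\sim_{W\setminus H}y$ safe in $\Pi$ is safe in $\Pi'$.*
3. *Every atom ambiguous in $\Pi'$ is ambiguous in $\Pi$.*
4. *If $v\in S$ and $x\sim_Sy$ is ambiguous in $\Pi'$, then $x$ and $y$ are joined by a sequence of moves from $\mathcal M$ whose sets $H$ are disjoint from $S$.*

PROOF. The parties will compare their run of $\Pi$ with every entry of a shuffled list of runs. A list of equality tests is also used in [5], where a trusted dealer prepares it.

Let $\Omega$ be the set of runs of $\Pi$. Let $Y_i$ be the set of lists with $|\Omega|$ positions, each holding a possible view of $i$ and a vector in $\mathbb F_2^W$. In the base point $y^0$, the positions enumerate the runs, and party $i$ has its view in that run and the $i$-th unit vector. We use two kinds of permutations.

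- *Swaps.* Take $(H,x,y)\in\mathcal M$ and runs on $x$ and $y$ with the same flags and the same view of $W\setminus H$. Let $p,q$ be the views of $H$ in these runs. The swap exchanges $p$ and $q$ in every position.
- *Substitutions.* For connected $H\subseteq W\setminus\{v\}$, apply an invertible $H\times H$ matrix to the vectors of $H$ in one position.

Both kinds have support $H$. By splicing, a swap permutes $\Omega$ and preserves flags. So in each point of the orbit of $y^0$, every run occupies exactly one position, and the vectors in each position form a basis.

Suppose that a swap changes a good run on a profile $z$, say one in which the view of $H$ is $p$. Then $z\sim_Hx$ is ambiguous. Hence, by (D2),

$$\text{a swap that changes a good run changes its profile by a move from }\mathcal M. \tag{2}$$

Take the cover $\tilde Z$ and a scheme for it from Lemma 6, with $A=(\mathbb F_2^W)^{|\Omega|}$. Protocol $\Pi'$ runs $\Pi$ and then continues as follows.

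- *Sampling.* All values of the scheme are chosen uniformly and independently. The value of a link is chosen by an end that can send it to the other. Each party reports to all its descendants whether its local condition holds. Its new flag is up if its old flag is up and this condition holds.
- *Comparison.* If party $i$ knows of a failed condition, it picks $s_i\in A$ uniformly. Otherwise it reads the list that its output lies over and puts $s_i=m_i+\kappa_i$. In each position, $m_i$ is zero if the listed view is the party's actual view in $\Pi$, and is the listed vector otherwise.
- *Summation.* Each link receives a uniform key in $A$. Each party $i\ne v$ announces the sum of $s_i$ and the keys of its links. The announcements are forwarded to $v$, who computes $\sum_is_i$.

Property 3 is immediate.

*Property 4.* Consider a good run on $x$ and a run on $y$ with the same view of $S$. Party $v$ receives all reports, so in both runs the sampled values form a solution. Let the outputs be $\gamma_W$ and $\delta_W$. By (S1), party $v$ obtains $\sum_im_i$. Since the vectors form a basis, this sum vanishes exactly in the position that holds the actual run of $\Pi$. So the two runs of $\Pi$ occupy the same position in $y^0\gamma$ and $y^0\delta$, respectively.

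As $\gamma_S=\delta_S$, Lemma 4 shows that the second run is obtained from the first by swaps with supports disjoint from $S$. The first run is good, and swaps preserve goodness. Now apply (2).

*Properties 1 and 2.* Give coalition $W\setminus H$ all old flags, all reports, all announcements, and all values and keys not internal to $H$. Since $H$ is connected, its internal keys add a uniform tuple with zero sum to $(s_i)_{i\in H}$. If $v\in H$, the announcements of $H$ are therefore uniform. The reports and values do not depend on the run of $\Pi$, so property 2 follows. If $v\notin H$, the announcements of $H$ are uniform subject to their sum, and it suffices to study $\sum_{i\in H}s_i$.

Let $(H,x,y)\in\mathcal M$. By (D1), we may fix the old flags and the old view of $W\setminus H$. Any old views $p,q$ of $H$ that are then possible on $x$ and on $y$, respectively, are exchanged by a swap. Fix also the reports and the values not internal to $H$. We show that $\sum_{i\in H}s_i$ has the same distribution for $p$ and $q$.

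If a condition in $An(H)$ fails, then some member of $H$ knows this, and the sum is uniform. Otherwise the boundary is admissible, and the internal values form a uniformly random completion. Write $m(r,p)$ for $\sum_{i\in H}m_i$ when the output of $H$ is $r$ and its old view is $p$. An element of $\mathbb Q[A]$ is determined by its image in $\Lambda$ and the sum of its coefficients. So we need to prove that

$$\sum_rN_H(r)[m(r,p)]=\sum_rN_H(r)[m(r,q)]\quad\text{in }\Lambda .$$

By (S2) and Lemma 4, only genuine $r$ contribute, and $N_H$ is constant on each orbit of the generators with support $H$. It therefore suffices to compare $m(r,p)$ and $m(r,q)$ for $r$ uniform on one orbit.

The distribution of $r$ is unchanged by independent uniform substitutions in all positions. After these substitutions, $m(r,p)$ is zero in the positions that list $p$. In the other positions its entries are independent, and each is uniform among the nonzero vectors spanned by the vectors of $H$ there. So its distribution is determined by the joint distribution of these spans and of the set of positions listing $p$. The swap preserves the distribution of $r$ and the spans, and it exchanges the positions listing $p$ with those listing $q$. This proves property 1. □

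### 6.4 The Canonical Protocol

LEMMA 8 (SPLITTING). *Let $R$ be closed, $W$ ancestral, $S\subseteq W$, and $(x\sim_Sy)\in R$. Let $H_1,\dots,H_k$ be the components of $W\setminus S$. Put $x^0=x$ and $x^j=y_{H_j}x^{j-1}$. Then each atom $x^{j-1}\sim_{W\setminus H_j}x^j$ belongs to $R$.*

PROOF. From $x^{j-1}\sim_Sy$, Gateway gives the required atom. Monotonicity and Equivalence then give $x^j\sim_Sy$. □

LEMMA 9. *Fix a flagged protocol. Let $S$ be connected, and suppose that every cycle in $An(S)$ has a top. Let a closed set $R$ contain every ambiguous atom whose coalition has a top belonging to $S$. Then $R$ contains every ambiguous atom $x\sim_Sy$.*

PROOF. Put $W=An(S)$. Let $K$ be a component of $W\setminus S$, and let $T\subseteq S$ be the set of its neighbors in $W\setminus K$. We claim that $T\subseteq An(h)$ for some $h\in S$. This is clear if $|T|=1$. Any two members of $T$ lie on a cycle in $W$, made of a path through $K$ and a path in $S$. Vertices that pairwise share a block of a graph all lie in one block. By Lemma 5 this block has a top, and the top is an ancestor of some $h\in S$. This proves the claim.

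Each member of $K$ has a directed path to $S$, which enters $S$ at a member of $T$. Hence $B=An(h)$ contains $K\cup T$.

Take a good run on $x$ and a run on $y$ with the same view of $S$. Splicing $K$ from the second into the first shows that $x\sim_{B\setminus K}y_Kx$ is ambiguous. Its coalition has top $h$, so it belongs to $R$. By Gateway, $(x\sim_{W\setminus K}y_Kx)\in R$.

We now combine the components. Suppose that $J$ is a union of components other than $K$, that $z=y_Jx$, and that $(x\sim_{W\setminus J}z)\in R$. Then $(x\sim_Kz)\in R$, and Rectangle gives $z\sim_{W\setminus K}y_Kz$. Hence $(x\sim_{W\setminus(J\cup K)}y_{J\cup K}x)\in R$. By induction, $(x\sim_Sy_{W\setminus S}x)\in R$. The last profile agrees with $y$ on $W$, so Causality finishes the proof. □

THEOREM 1. *For every tame network and every policy $P$, there is a flagged protocol obeying $P$ in which every ambiguous atom of the form $x\sim_vy$ is derivable from $P$. Consequently, $P\vdash x\sim_vy$ if and only if $x\sim_vy$ is true in every protocol obeying $P$.*

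PROOF. True atoms are ambiguous, so the second statement follows from the first and from soundness. Let $\Delta$ be the set of atoms derivable from $P$. For each strongly connected component $C$ we construct a flagged protocol such that

- only members of $W=An(C)$ communicate;
- all atoms of $\Delta$ are safe;
- every ambiguous atom whose coalition lies in $W$ and meets $C$ belongs to $\Delta$.

The parallel composition of these protocols proves the theorem. We proceed in topological order of the components.

If only members of $W$ communicate, then $x\sim_Sy$ is safe whenever $x\sim_{S\cap W}y$ is. For coalitions in $W$, inputs outside $W$ affect neither safety, nor ambiguity, nor membership in a closed set. So we may use Lemma 7.

Put $W^-=W\setminus C$, which is ancestral. Start with the parallel composition of the protocols for the strongly connected components inside $W^-$. By Lemma 9,

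$$\text{every ambiguous atom with a connected coalition in }W^-\text{ belongs to }\Delta. \tag{3}$$

Applications of Lemma 7 preserve (3). Define

$$R_0=\{x\sim_Sy\mid(x\sim_{S\cap W^-}y)\in\Delta\}.$$

All atoms of $R_0$ are safe, and $\Delta\subseteq R_0$. Also, $R_0$ is closed. Indeed, intersecting all sets of parties with $W^-$ turns an instance of axioms 1–5 into another instance, up to inputs outside $W^-$. Those inputs do not matter, by Causality.

*First phase.* For each $v\in C$ in turn, apply Lemma 7. Use all moves $(H,x,y)$ such that $(x\sim_{W\setminus H}y)\in R_0$ and $H$ is either a connected subset of $W^-$ or a singleton in $C\setminus\{v\}$. Condition (D1) holds as long as $R_0$ is safe. An ambiguous atom with such a coalition $H$ belongs to $R_0$, either by (3) or because $H\cap W^-$ is empty. So (D2) follows from Rectangle.

Each application leaves $R_0$ safe. To see this, take an atom of $R_0$ with coalition $S\subseteq W$. Change the inputs in $W^-\setminus S$ by Lemma 8, applied to $\Delta$ and $W^-$. Then change those in $C\setminus S$ one at a time. Every step is one of the chosen moves or has $H=\{v\}$. Thus it is safe by property 1 or 2.

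By property 4, at the end of this phase the set $R=R_0$ satisfies the following invariant.

> The set $R$ is closed, $\Delta\subseteq R\subseteq R_0$, and all atoms of $R$ are safe. Every ambiguous atom whose coalition lies in $W$ and meets $C$ belongs to $R$.

*Second phase.* Let $Q$ be the set of atoms of $R$ with coalitions in $W$. Suppose that for some $v\in C$ the set $R'=cl(\Delta\cup Q^{-v})$ is a proper subset of $R$. Apply Lemma 7 with all moves $(H,x,y)$ such that $(x\sim_{W\setminus H}y)\in R'$. Condition (D1) holds because $R'\subseteq R$. An ambiguous atom with coalition $H$ belongs to $Q^{-v}$ if $H$ meets $C$, and to $\Delta$ otherwise. So (D2) again follows from Rectangle.

In the new protocol, $R'$ is safe by Lemma 8 and properties 1 and 2. Consider an ambiguous atom whose coalition lies in $W$ and meets $C$. If the coalition contains $v$, the atom belongs to $R'$ by property 4. Otherwise it belongs to $Q^{-v}$ by property 3. Thus $R'$ satisfies the invariant, and we replace $R$ by $R'$.

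There are finitely many atoms, so this process stops. At that point $Q\subseteq cl(\Delta\cup Q^{-v})$ for every $v\in C$. This is condition (ii) of the Induction axiom. Condition (i) holds because $Q\subseteq R_0$. Therefore $Q\subseteq\Delta$, and the protocol has the required properties. □

THEOREM 2. *On a tame network, an instance is feasible if and only if $P\vdash x\sim_vy$ implies $f_v(x)=f_v(y)$ for all $v,x,y$. This can be decided in time polynomial in $2^{|V|}$ and the size of the instance. For a feasible instance and any $\varepsilon>0$, there is a protocol obeying $P$ in which no party ever gives a wrong answer, and on every profile all parties answer with probability at least $1-\varepsilon$.*

PROOF. Necessity follows from soundness. For sufficiency, take the protocol of Theorem 1, and let each party answer when its view determines the value of its function. All parties answer in every good run, and good runs have positive probability on every profile. Independent repetitions obey $P$ and reduce the probability of failure below $\varepsilon$.

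There are at most $2^{|V|}|X|^2$ atoms and $2^{O(|V|)}|X|^3$ instances of axioms 1–5. So $cl$ is computable within the stated time. Given the atoms derived so far and a component $C$, there is a largest $Q$ allowed by the Induction axiom. It is found by starting with all atoms that satisfy (i) and repeatedly deleting those that violate (ii). Alternating closure with the addition of these sets, until nothing changes, yields all derivable atoms. □

The positive side is substantial even without feedback. The *residual function* of some of the inputs is the function of the remaining inputs obtained by fixing them; see [5, 13].

COROLLARY 1. *Let parties $1,\dots,n$ have a channel from $i$ to $j$ whenever $i<j$. For every function $f$ on $X$, party $n$ can compute $f$ with arbitrarily small failure probability under the following exact secrecy guarantee. Coalitions without party $n$ learn nothing about the other inputs, and coalitions with it learn only the residual function of the other inputs.*

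PROOF. Every nonempty set of parties is connected. Apply Lemma 7 to the empty protocol, with $v=n$ and all moves $(H,x,y)$ in which the inputs of $H$ in $x$ and $y$ have the same residual function. Conditions (D1) and (D2) are immediate. Properties 1 and 2 give secrecy. Moves preserve $f$, so by property 4 party $n$ knows $f$ in good runs. Now repeat the protocol. □

## 7. UNDECIDABILITY

We use two theorems. Slobodskoi [21] proved that no algorithm decides, given a finite group presentation and a word, whether the word is trivial in every finite quotient of the group. Mal'cev [19] proved that every nonidentity element of a finitely generated group of matrices over a field remains nontrivial in some finite quotient.

THEOREM 3. *Fix any network that is not tame. Its feasibility problem is undecidable, even if only one party computes a nonconstant function and this function is Boolean. Moreover, as the input sets vary, the implications $\bigwedge P\to x\sim_vy$ that hold in all protocols are not recursively enumerable.*

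PROOF. Take a cycle $c_1,\dots,c_m$ in some $An(v)$ that has no top. Then $v$ is not on the cycle. Indices are taken modulo $m$. Put $H_i=\{c_i,c_{i+1}\}$.

Consider a finite presentation and a word. By adding generators, we may assume the following. The set $\Sigma$ of generators contains a letter $e$ for the identity and a letter $w$ for the word. All relations have the form $ab=c$. They include $ee=e$ and, for each $a\in\Sigma$, a relation $ab=e$.

The *rules* are $(a,e)\leftrightarrow(e,a)$ for each $a\in\Sigma$, and $(a,b)\leftrightarrow(c,e)$ for each relation $ab=c$. Give each party on the cycle the input set $\Sigma$, and give every other party a single possible input. Let $P$ consist of the atoms $x\sim_{V\setminus H_i}y$ in which $y$ results from $x$ by applying a rule at $c_i,c_{i+1}$. Put $x^0=(e,e,\dots,e)$ and $x^1=(w,e,\dots,e)$.

LEMMA 10. *Let $F$ be a finite quotient of the group. Then there is a protocol obeying $P$ in which $v$ decides without error whether $x_1\cdots x_m=1$ in $F$.*

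PROOF. We use Kilian's randomization [15]. Parties $c_i$ and $c_{i+1}$ share a uniform $r_i\in F$. Party $c_i$ forwards $u_i=r_{i-1}^{-1}x_ir_i$ to $v$. The product $u_1\cdots u_m$ is conjugate to $x_1\cdots x_m$.

Coalition $V\setminus H_i$ does not see $r_i$. Given the other $r_j$, the pair $(u_i,u_{i+1})$ is uniform among the pairs with product $r_{i-1}^{-1}x_ix_{i+1}r_{i+1}$. The rules preserve this product. □

LEMMA 11. *If $x^0\sim_vx^1$ is false in some protocol obeying $P$, then $w$ is nontrivial in some finite quotient.*

PROOF. The *public part* of a run consists of the coins of the parties off the cycle and the contents of all channels except those between consecutive parties of the cycle. It determines the view of $v$. Fix a public part $\pi$ with different probabilities on $x^0$ and $x^1$.

Let $r_i$ range over the contents of the channels between $c_i$ and $c_{i+1}$. Define a matrix $M_i(a)$ as follows. Its entry at $(r_{i-1},r_i)$ is the probability that $c_i$, with input $a$ and with the incoming messages specified by $\pi,r_{i-1},r_i$, sends the specified outgoing messages. Then

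$$\Pr\nolimits_x[\pi]=\lambda\,\operatorname{tr}\big(M_1(x_1)\cdots M_m(x_m)\big),$$

where $\lambda>0$ does not depend on $x$.

Form a directed graph on the pairs $(i,r_i)$, with an arc for each positive entry of any of these matrices. The trace is the sum of the contributions of its strongly connected components. Choose a component whose contributions on $x^0$ and $x^1$ differ, and restrict all matrices to it. Every node of this component has an incoming and an outgoing arc in it. A walk between two of its nodes stays inside it, so restriction respects matrix products.

We claim that, for each rule $(a,b)\leftrightarrow(a',b')$,

$$M_i(a)M_{i+1}(b)=M_i(a')M_{i+1}(b'). \tag{4}$$

Fix an entry $(r_{i-1},r_{i+1})$. One member of $H_i$ is an ancestor of the other, and the cycle has no top. So some $c_k$ lies outside $W=An(H_i)$. Follow arcs forward from $r_{i+1}$ through $c_{i+2},\dots,c_{k-1}$, and backward from $r_{i-1}$ through $c_{i-1},\dots,c_{k+1}$. This selects inputs for these parties, and all $r_j$ with $j\ne i$, so that the corresponding entries are positive. Give $c_k$ any input.

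Consider the event that all channels with an end in $W$, except those inside $H_i$, have the contents given by $\pi$ and these $r_j$. The event is visible to $V\setminus H_i$. Since $W$ is ancestral, only parties in $W$ contribute factors to its probability. If $H_i$ has inputs $(a,b)$, the probability is therefore the chosen entry of $M_i(a)M_{i+1}(b)$ times a positive number independent of $(a,b)$. The policy now gives (4).

For each $a$, place $M_1(a),\dots,M_m(a)$ as the cyclically arranged blocks of one square matrix $M(a)$. By (4), the matrix $D=M(e)$ commutes with every $M(a)$, and $M(a)M(b)=M(c)D$ for each relation $ab=c$. By (4) again, the position of a single $w$ among copies of $e$ does not affect the trace. So $\operatorname{tr}(D^m)$ and $\operatorname{tr}(M(w)D^{m-1})$ are $m$ times the two contributions above, and they differ.

Split the space into the part on which $D$ is nilpotent and the part on which it is invertible. Every $M(a)$ preserves both parts, and both traces vanish on the first. On the second, $\varphi(a)=M(a)D^{-1}$ satisfies all relations and sends $e$ to the identity. So $\varphi$ is a representation of the group. Since the traces differ, $\varphi(w)$ is not the identity. Mal'cev's theorem finishes the proof. □

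By these lemmas, $\bigwedge P\to x^0\sim_vx^1$ holds in all protocols exactly when $w$ is trivial in every finite quotient. The latter problem is undecidable and has a recursively enumerable complement. Hence it is not recursively enumerable.

The lemmas also show that $w$ is nontrivial in some finite quotient exactly when some Boolean function $f_v$ with $f_v(x^0)\ne f_v(x^1)$ is feasible under $P$. There are finitely many such functions. So an algorithm for feasibility would contradict Slobodskoi's theorem. □

## 8. CONCLUSIONS

### 8.1 Failure and Leakage

Theorems 2 and 3 show that the feasibility problem of a network is decidable exactly when the network is tame. Both concern exact secrecy, and we make no claim about protocols that may leak with small probability.

The protocols of Theorem 2 may decline to answer. We have not determined when a protocol of bounded length can avoid this. Their messages are also very long, because the covers are iterated, although deciding feasibility is cheap.

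### 8.2 Restricted Policies

Theorem 2 applies to every policy, including the usual one under which each coalition may learn only its own inputs and outputs. The policies in Theorem 3 allow some coalitions to learn more than that. It remains open which of the networks that are not tame have a decidable feasibility problem when only the usual policies are allowed.
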